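\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cA}{\mathcal{A}}

\title{An exact condition for identifying a module in every dynamical network with prescribed absent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which choices of excited and measured nodes allow one module of a linear dynamical network to be recovered from the responses to known excitations, when the prior knowledge is an arbitrary list of absent edges. Recovery is required for all values of the other modules, including zero. Gevers, Bazanella and da Silva gave two choices that offer this guarantee. We characterize all of them by a graph condition that can be tested in linear time. If the topology is known exactly, the same condition is necessary and sufficient for uniformly continuous recovery on networks of small gain. Under the condition, the module is obtained from linear equations that need not have full rank, and we give a consistent estimator that uses no model orders. The cheapest actuators and sensors that meet the condition are found by one minimum cut computation.
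\end{abstract}

\section{Introduction}

This paper deals with the estimation of one transfer function $G_{ji}$, from node $i$ to node $j$, inside a network about which little else is known. The response of node $j$ to an excitation of node $i$ mixes this module with parallel paths and feedback loops, and further actuators and sensors are needed to separate them.

The prediction error methods of \cite{VdH13,Dankers16} assume that certain node signals are informative. In \cite{GBS18} this assumption was replaced by an explicit design: excite $i$ and its out-neighbours, and measure the out-neighbours. A dual design uses the in-neighbours of $j$. These designs need only local knowledge of the topology, and they succeed whatever the rest of the network may be. However, they require both an actuator and a sensor at every neighbour, and they make no use of any further knowledge.

Later work has mostly assumed that the whole topology is known. Exact graph conditions for the generic identifiability of a module are available when all nodes are excited \cite{HGB19} or all nodes are measured \cite{Shi22}. When all nodes are excited, \cite{Waarde20} characterizes identifiability of the modules leaving a node for all nonzero module values. For partial excitation and measurement, necessary conditions and different sufficient conditions appear in \cite{BGH19,Shi23,Cheng22}, and the special class of separable networks is treated in \cite{LH23}. The algebraic test of \cite{LH20} decides generic local identifiability, which does not imply generic global identifiability \cite{Hansson26}. To our knowledge, no necessary and sufficient graph condition for the identifiability of a module at all module values has been given for arbitrary graphs and arbitrary excited and measured sets.

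We give such a condition. We keep the guarantee of \cite{GBS18}, namely success for every network in which certain edges are absent, and we let the list of absent edges be arbitrary. Noise is not counted as a source of excitation. In this setting we answer three questions.
\begin{itemize}
\item \emph{Which experiments work?} Let $X$ be the set reached from $i$ through unexcited nodes, and let $Y$ be the set that reaches $j$ through unmeasured nodes. An experiment works if and only if $i$ is excited, $j$ is measured, and $i\to j$ is the only possible edge from $X$ to $Y$ (Theorem~\ref{th:main}).
\item \emph{How is the module computed?} A regularized least squares problem gives a consistent estimate for each such experiment. Its error bound involves no inverse of a submatrix of the measured transfer matrix (Theorem~\ref{th:est}).
\item \emph{Which of these experiments is cheapest?} For additive actuator and sensor costs, this is a minimum cut problem (Theorem~\ref{th:cut}).
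\end{itemize}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:back} recalls the closest results. Section~\ref{sec:case} gives an example that guides the analysis. The results are proved in Section~\ref{sec:new} and applied in Section~\ref{sec:return}.

\section{Problem statement}\label{sec:problem}

The node set is $V=\{1,\dots,L\}$, and the node signals obey
\begin{equation}\label{eq:model}
w(t)=G(q)w(t)+r(t)+v(t),
\end{equation}
where $q^{-1}$ is the unit delay. The module $G_{lk}$ sits on the edge $k\to l$. The \emph{graph of $G$} consists of the edges whose modules are nonzero.

Prior knowledge is described by the set $E$ of \emph{possible} edges, those that are not known to be absent. It contains the target edge $i\to j$ and no self-loop. Unless stated otherwise, paths and neighbours refer to $E$. We write $N_i^+$ for the out-neighbours of $i$ and $N_j^-$ for the in-neighbours of $j$. If only the out-neighbours of $i$ are known, then $E$ contains all edges except $i\to k$ with $k\notin N_i^+$.

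\begin{assumption}\label{as:1}
The network (\ref{eq:model}) satisfies the following.
\begin{enumerate}
\item The modules are real, rational and proper, and the graph of $G$ is contained in $E$.
\item Every cycle of the graph of $G$ contains a strictly proper module.
\item The matrix $T=(I-G)^{-1}$ is stable.
\item The noise $v$ is stationary, has zero mean and finite variance, and is independent of $r$.
\end{enumerate}
\end{assumption}

A matrix $G$ that satisfies items 1--3 is called \emph{admissible}. The components of $v$ may be correlated, and some may be zero.

An \emph{experiment} is a pair of sets $B,C\subseteq V$. Known signals $r_k$ are applied at the nodes of $B$, $r_k=0$ elsewhere, and the nodes of $C$ are measured. With subscripts denoting subvectors and submatrices,
\begin{equation}\label{eq:io}
w_C=T_{CB}\,r_B+(Tv)_C .
\end{equation}
We say that $G_{ji}$ is \emph{identifiable} in a class of networks if any two members with the same $T_{CB}$ have the same $G_{ji}$. An estimator is \emph{consistent} if it converges in probability to $G_{ji}(z)$ at all but finitely many points $z$ of the unit circle. Norms $\|\cdot\|$ are Euclidean or spectral, and $\|\cdot\|_\infty$ is the $H_\infty$ norm.

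\section{Background -- The indirect method}\label{sec:back}

An indirect method first estimates $T_{CB}$ from (\ref{eq:io}) and then extracts the module. The main theorem of \cite{GBS18} takes
\begin{equation}\label{eq:old}
B=\{i\}\cup N_i^+,\qquad C=N_i^+,\qquad
G_{N_i^+,i}=\big(T_{N_i^+N_i^+}\big)^{-1}T_{N_i^+,i},
\end{equation}
and obtains consistency from full-order models of the entries of $T_{CB}$. Its dual takes $B=N_j^-$ and $C=\{j\}\cup N_j^-$. A nonparametric first step, which avoids selecting these orders, was proposed in \cite{Rama22}.

The closest extension is that of Shi, Cheng and Van den Hof \cite{Shi23}. They replace neighbourhoods by disconnecting sets, which may be excited or measured indirectly. They also exploit known modules and noise spectra, which we do not. Their sufficient conditions rest on the ranks of submatrices of $T$. To guarantee a rank for all parameter values, they require a unique system of vertex-disjoint paths whose modules never vanish. The next example shows that full rank is not needed.

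\section{A motivating case study}\label{sec:case}

Take six nodes, with $i=1$ and $j=6$. Besides $1\to6$, the possible edges are all those from $1$ to $\{2,3\}$, from $\{2,3\}$ to $\{4,5\}$, and from $\{4,5\}$ to $6$. Collect the modules of these three layers in a column $a$, a $2\times2$ matrix $M$ and a row $c^T$.

For $B=\{1,2,3\}$ and $C=\{4,5,6\}$ we have
\[
T_{CB}=\begin{bmatrix} Ma & M\\ G_{61}+c^TMa & c^TM\end{bmatrix}.
\]
No node is both excited and measured, so neither design of \cite{GBS18} applies. Moreover, $M$ can be singular even when all its entries are nonzero, and then $a$ cannot be recovered, as observed in \cite{Waarde20}. The same holds for $c$. Yet every solution $\eta$ of $M\eta=Ma$ satisfies $(c^TM)\eta=c^TMa$. Hence $G_{61}=T_{61}-(c^TM)\eta$ is always determined by $T_{CB}$.

Now exchange the inner actuators and sensors, so that $B=\{1,4,5\}$ and $C=\{2,3,6\}$. The data reduce to $a$, $c$ and $G_{61}+c^TMa$, and $G_{61}$ is not identifiable. Each parallel path still carries an actuator and a sensor, but their order along the path has changed.

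\section{The new method}\label{sec:new}

We look for a combination $u$ of the excitations that produces a unit signal at node $i$ and keeps the response $\xi$ inside a known set of nodes. This combination is computed from $T_{CB}$ and is never applied to the network.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item $e_k$ is the $k$-th unit vector, and $\supp x$ is the set of indices of the nonzero entries of $x$.
\item $X$ is the smallest set that contains $i$ and every unexcited out-neighbour of each of its nodes.
\item $Y$ is the smallest set that contains $j$ and every unmeasured in-neighbour of each of its nodes.
\item $\cA$ is the affine set of pairs $(u,\xi)$ of $L$-vectors such that
\[
\supp u\subseteq B,\qquad \supp\xi\subseteq X,\qquad \xi_i=1,\qquad
u_k=\xi_k\ \text{ for all }k\in Y\setminus\{j\}.
\]
The entries are rational functions, or complex numbers when a frequency is fixed.
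\end{itemize}
The \emph{separation condition} is
\begin{equation}\tag{S}\label{eq:S}
i\in B,\qquad j\in C,\qquad i\to j\text{ is the only edge of $E$ from $X$ to $Y$.}
\end{equation}
It can be tested by two graph searches in $O(L+|E|)$ operations.

\begin{theorem}\label{th:main}
For any $E$, $B$ and $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:S} holds.
\item[(b)] $G_{ji}$ is identifiable in the class of all admissible networks.
\item[(c)] $G_{ji}$ is identifiable in the class of admissible networks with $G_{ki}\neq0$ for all $k\in N_i^+$.
\item[(d)] On the class of admissible networks with graph exactly $E$, stable modules and $\|G\|_\infty<1/2$, the module $G_{ji}$ is a uniformly continuous function of $T_{CB}$ in the $H_\infty$ norm.
\end{enumerate}
When they hold, for every admissible $G$ the linear equations
\begin{equation}\label{eq:lin}
T_{CB}\,u_B=\xi_C,\qquad (u,\xi)\in\cA,
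\end{equation}
have a solution, and every solution gives
\begin{equation}\label{eq:sol}
G_{ji}=\xi_j-u_j .
\end{equation}
Furthermore, if $G,G'$ are admissible and $\|G(z)\|,\|G'(z)\|\le\theta<1$ at a point $z$, then
\begin{equation}\label{eq:lip}
|G_{ji}(z)-G'_{ji}(z)|\le(1-\theta)^{-2}\,\|T_{CB}(z)-T'_{CB}(z)\| .
\end{equation}
\end{theorem}

\begin{proof}
Steps 1 and 2 assume \eqref{eq:S}. Steps 3 to 5 assume that it fails.

\smallskip\noindent\emph{Step 1: two auxiliary vectors.}
Let $G$ be admissible. Let $P$ and $Q$ be the diagonal projections onto the coordinates in $X\setminus\{i\}$ and $Y\setminus\{j\}$. The graph of $G(\infty)$ is acyclic, so $PG(\infty)$ and $G(\infty)Q$ are nilpotent. We may therefore define the rational vectors
\[
x=(I-PG)^{-1}e_i,\quad \rho=(I-G)x,\qquad
y^T=e_j^T(I-GQ)^{-1},\quad \lambda^T=y^T(I-G).
\]
Then $x=e_i+PGx$ and $\rho=e_i-(I-P)Gx$. The first equality gives $\supp x\subseteq X$ and $x_i=1$. By the second, if $\rho_k\ne0$ and $k\neq i$, then $k$ lies outside $X$ and has an in-neighbour in $X$. Such a node is excited, by the definition of $X$. Together with the transposed argument, this proves
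\begin{align}
&\supp x\subseteq X, && x_i=1, && \supp\rho\subseteq B, \label{eq:x}\\
&\supp y\subseteq Y, && y_j=1, && \supp\lambda\subseteq C. \label{eq:y}
\end{align}
At a point where $\|G(z)\|\le\theta<1$ we have $\|x\|\le1+\theta\|x\|$ and $\|\rho\|\le1+\theta\|x\|$, and likewise for $y$ and $\lambda$. Hence
\begin{equation}\label{eq:norms}
\|x(z)\|,\ \|\rho(z)\|,\ \|\lambda(z)\|\le(1-\theta)^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 2: an identity for the residual.}
Let $(u,\xi)\in\cA$. Since $i\to j$ is the only edge from $X$ to $Y$, we have $y^TG\xi=G_{ji}$. Since $u$ and $\xi$ agree on $Y\setminus\{j\}$, we have $y^T(u-\xi)=u_j-\xi_j$. Now $\lambda^T(Tu-\xi)=y^T(u-\xi)+y^TG\xi$, and $\lambda$ and $u$ are supported on $C$ and $B$. Therefore
\begin{equation}\label{eq:key}
G_{ji}-(\xi_j-u_j)=\lambda_C^T\,(T_{CB}\,u_B-\xi_C)\qquad\text{for all }(u,\xi)\in\cA .
\end{equation}
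In particular, every solution of (\ref{eq:lin}) satisfies (\ref{eq:sol}).

For $k\in Y$, the difference $x_k-\rho_k=(Gx)_k$ equals $G_{ji}$ if $k=j$ and is zero otherwise. Thus $(\rho,x)\in\cA$. As $T\rho=x$, this pair solves (\ref{eq:lin}).

Let $G'$ be a second admissible network, with vectors $x',\rho'$. Inserting $(\rho',x')$ in the identity (\ref{eq:key}) for $G$ gives
\begin{equation}\label{eq:two}
G_{ji}-G'_{ji}=\lambda_C^T\,(T_{CB}-T'_{CB})\,\rho'_B .
\end{equation}
This proves (b) and (c). With (\ref{eq:norms}) it proves (\ref{eq:lip}), and hence (d).

\smallskip\noindent\emph{Step 3: a small obstruction.}
Suppose that \eqref{eq:S} fails although $i\in B$ and $j\in C$. Call a walk $k_0\to\dots\to k_n$ \emph{open} if, for some $p\in\{0,\dots,n-1\}$,
\begin{equation}\label{eq:open}
k_1,\dots,k_p\notin B\qquad\text{and}\qquad k_{p+1},\dots,k_{n-1}\notin C .
\end{equation}
We fix such a $p$ and call $k_p\to k_{p+1}$ the \emph{marked} edge. A walk obtained from an open walk by omitting interior nodes is again open. We claim that there is an open walk with $n\ge2$ of one of the following types:
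\begin{enumerate}
\item[I.] from $i$ to $j$, with no interior node in $\{i,j\}$;
\item[II.] from $i$ to $i$, with no interior node equal to $i$, where $i\notin C$;
\item[III.] from $j$ to $j$, with no interior node in $\{i,j\}$, where $j\notin B$.
\end{enumerate}
Indeed, some edge other than $i\to j$ goes from $X$ to $Y$. By the definition of these sets, it is the marked edge of an open walk from $i$ to $j$. Keep the part of this walk between the last visit to $\{i,j\}$ at a position $\le p$ and the first visit at a position $\ge p+1$. This part is open, has no interior node in $\{i,j\}$, and is not the edge $i\to j$. If it starts at $j$, then $j\notin B$ by (\ref{eq:open}). If it ends at $i$, then $i\notin C$. So it has one of the three types, unless it runs from $j$ to $i$. In that case, putting the edge $i\to j$ in front gives type II. This proves the claim.

Take the first type in the list that occurs, and let $\Gamma=(k_0\to\dots\to k_n)$ be a shortest open walk of that type. Its interior nodes are distinct, since a repetition could be cut out. In types I and II, $E$ has no edge $i\to k_t$ with $2\le t\le n-1$, since this would give a shorter walk of the same type. In type III, $E$ has no edge from $i$ to an interior node, since this would give a walk of type I.

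Let $E'$ consist of the edges of $\Gamma$ and all edges of $E$ that leave $i$. In $E'$, each interior node of $\Gamma$ has exactly one incoming and one outgoing edge. In type I, $E'$ is acyclic, no edge enters $i$ and no edge leaves $j$. In types II and III, $\Gamma$ is the only cycle of $E'$.

Consider a path of $E'$ from a node of $B$ to a node of $C$. Paths have no repeated nodes and may have length zero. We need two facts.
\begin{enumerate}
\item[(F1)] \emph{If the path uses the marked edge, then it contains all edges of $\Gamma$.} By (\ref{eq:open}), it cannot start at $k_1,\dots,k_p$ or stop at $k_{p+1},\dots,k_{n-1}$, and these nodes offer no other edges.
\item[(F2)] \emph{In types II and III, if the path meets $\Gamma$, then it contains $k_0$.} Otherwise it has the form $k_a\to\dots\to k_b$ with $1\le a\le b\le n-1$. But $k_a\in B$ forces $a>p$, while $k_b\in C$ forces $b\le p$.
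\end{enumerate}

\smallskip\noindent\emph{Step 4: indistinguishable networks.}
If $i\notin B$ or $j\notin C$, let $E'$ consist only of the edges that leave $i$. Otherwise take $E'$ from Step 3. Let $G$ be any network with graph $E'$, stable and strictly proper modules, and $\|G\|_\infty<1/2$. For real $\tau\ne1$ close to $1$ we construct a network $G^\tau$ with the same $T_{CB}$ and with $G^\tau_{ji}\neq G_{ji}$.

If $i\notin B$ or $j\notin C$, then $T=I+G$, and $G_{ji}$ does not occur in $T_{CB}$. We multiply $G_{ji}$ by $\tau$. In the remaining cases, let $\ell\neq0$ be the product of the modules along $\Gamma$.

In type I, multiply the marked module by $\tau$ and add $(1-\tau)\ell$ to $G_{ji}$. Each entry of $T$ is a sum of path gains. By (F1), the only paths from $B$ to $C$ that use a modified edge are $\Gamma$ and the edge $i\to j$. Both contribute only to $T_{ji}=G_{ji}+\ell$, which is unchanged.

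In types II and III, put
\[
s=\frac{1-\tau\ell}{1-\ell}.
\]
Multiply by $s$ all modules leaving $i$ in type II, and all modules entering $j$ in type III. Then multiply the marked module by $\tau/s$. The gain of $\Gamma$ becomes $\tau\ell$. By Mason's rule for a graph with one cycle, $T_{cb}$ is the sum of the gains of the paths from $b$ to $c$, where the gain of a path that meets the cycle is divided by one minus the gain of the cycle.

A path that does not meet $\Gamma$ contains no modified edge. A path from $B$ to $C$ that meets $\Gamma$ avoids the marked edge by (F1), and it contains $k_0$ by (F2). In type II it cannot end at $i\notin C$, so it uses exactly one edge leaving $i$. In type III it cannot start at $j\notin B$, so it uses exactly one edge entering $j$. Its gain is therefore multiplied by $s$. Since $s/(1-\tau\ell)=1/(1-\ell)$, the matrix $T_{CB}$ is unchanged. The edge $i\to j$ is one of these paths, so $G^\tau_{ji}=sG_{ji}\ne G_{ji}$.

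As $\|\ell\|_\infty<1/2$, both $s$ and $1/s$ are stable and proper for $\tau$ near $1$, and they tend to $1$ in $H_\infty$ as $\tau\to1$. In every case, for $\tau$ close enough to $1$, the network $G^\tau$ thus has graph $E'$, stable and strictly proper modules, and norm below $1/2$. By the small gain theorem, $G$ and $G^\tau$ are admissible.

\smallskip\noindent\emph{Step 5: conclusion.}
Fix such a $\tau$. Since $E'$ contains all edges that leave $i$, the pair $G,G^\tau$ contradicts (b) and (c). Now put the module $\delta q^{-1}$ on every edge of $E\setminus E'$, in both networks. For small $\delta>0$, both belong to the class in (d). As $\delta\to0$, the distance between their matrices $T_{CB}$ tends to zero, while their target modules stay fixed and distinct. Hence (d) fails too.
\end{proof}

\noindent\textbf{Comment.}
For the design (\ref{eq:old}) we have $X=\{i\}$, $\xi=e_i$ and $u_i=1$. Then (\ref{eq:lin}) reads $T_{N_i^+,i}+T_{N_i^+N_i^+}u_{N_i^+}=0$, which is the equation of \cite{GBS18}. The dual design has $Y=\{j\}$. Another purely local design is $B=\{i\}\cup N_i^+$, $C=\{j\}\cup N_j^-$, for which $X=\{i\}$ and $Y=\{j\}$.

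Condition \eqref{eq:S} requires every parallel path to have an interior actuator at or before an interior sensor. It is thus a two-sided counterpart of the parallel path and loop condition of \cite{Dankers16}. The principle behind Step 2, that the existence of two auxiliary solutions can replace a rank condition, is known from causal inference with negative controls \cite{Kallus21}; see also \cite{Miao18}.

\medskip
The theorem also shows that (\ref{eq:old}) cannot be improved without more knowledge, unless every node is measured.

\begin{corollary}\label{cor:local}
Let $E$ contain all edges except $i\to k$ with $k\notin N_i^+$. Then the statements of Theorem~\ref{th:main} hold if and only if either $B\supseteq\{i\}\cup N_i^+$ and $C\supseteq N_i^+$, or $B\supseteq V\setminus\{j\}$ and $C=V$.
\end{corollary}

\begin{proof}
Every other node has a possible edge to $j$. Hence $Y=\{j\}\cup(V\setminus C)$, and \eqref{eq:S} forces $X\subseteq\{i,j\}$. If $X=\{i\}$, then $N_i^+\subseteq B$, and \eqref{eq:S} gives $i\in B$ and $N_i^+\subseteq C$. If $X=\{i,j\}$, we use that $j$ has a possible edge to every other node. It follows that all these nodes are excited and that $Y=\{j\}$, so $C=V$. Conversely, both alternatives satisfy \eqref{eq:S}.
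\end{proof}

We turn to estimation. Equations (\ref{eq:lin}) may be overdetermined or rank deficient, so they cannot simply be solved with an estimate in place of $T_{CB}$. We use Tikhonov regularization. Given a point $z$ of the unit circle, an estimate $\hat T$ of $T_{CB}(z)$ and a number $\mu>0$, define
\begin{equation}\label{eq:est}
(\hat u,\hat\xi)=\arg\min_{(u,\xi)\in\cA}\ \|\hat Tu_B-\xi_C\|^2+\mu^2\big(\|u\|^2+\|\xi\|^2\big),
\qquad \hat G_{ji}(z)=\hat\xi_j-\hat u_j .
\end{equation}

\begin{theorem}\label{th:est}
Let Assumption~\ref{as:1} and \eqref{eq:S} hold. For all but finitely many $z$ on the unit circle, the following are true.
\begin{enumerate}
\item[(i)] There is a constant $\kappa(z)$, independent of $\hat T$ and $\mu$, such that
\[
|\hat G_{ji}(z)-G_{ji}(z)|\le\kappa(z)\Big(\mu+\frac{\varepsilon^2}{\mu}\Big),
\qquad \varepsilon=\|\hat T-T_{CB}(z)\| .
\]
If $\|G(z)\|\le\theta<1$, one can take $\kappa(z)=\sqrt2\,(1-\theta)^{-2}$.
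\item[(ii)] Let $r_b(t)$, $b\in B$, $t\in\mathbb Z$, be independent and uniform on $\{-1,1\}$. Take $m=\lceil(\log N)^2\rceil$, $\mu=m/\sqrt N$ and
\[
\hat T=\sum_{k=0}^{m-1}\hat h(k)z^{-k},\qquad
\hat h(k)=\frac1N\sum_{t=1}^N w_C(t+k)\,r_B(t)^T .
\]
Then $\mathbb E\,|\hat G_{ji}(z)-G_{ji}(z)|=O\big((\log N)^2/\sqrt N\big)$ as $N\to\infty$.
\end{enumerate}
Conversely, if \eqref{eq:S} fails, then no choice of $r_B$ and no estimator based on $(r_B,w_C)$ is consistent for all networks and noises that satisfy Assumption~\ref{as:1}.
\end{theorem}

\begin{proof}
Exclude the poles of $G$, $x$ and $y$, and evaluate all quantities at $z$.

(i) The criterion in (\ref{eq:est}) is a strictly convex quadratic, so its minimizer exists and is unique. Let $J$ be its minimum. The pair $(\rho,x)$ solves (\ref{eq:lin}), and hence
\[
J\le(\varepsilon^2+\mu^2)R^2,\qquad R^2=\|\rho\|^2+\|x\|^2 .
\]
By the triangle and Cauchy--Schwarz inequalities,
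\[
\|T_{CB}\hat u_B-\hat\xi_C\|
\le\|\hat T\hat u_B-\hat\xi_C\|+\frac{\varepsilon}{\mu}\,\mu\|\hat u\|
\le\sqrt{1+\varepsilon^2/\mu^2}\,\sqrt J
\le\Big(\mu+\frac{\varepsilon^2}{\mu}\Big)R .
\]
The identity (\ref{eq:key}) gives the claim with $\kappa=\|\lambda\|R$. The explicit constant follows from (\ref{eq:norms}).

(ii) Let $h$ be the impulse response of $T_{CB}$ and let $\bar v=Tv$. Fix $c\in C$ and $b\in B$. Then
\[
\hat h_{cb}(k)=\sum_{b'\in B}\sum_{n\ge0}h_{cb'}(n)\,\frac1N\sum_{t=1}^Nr_{b'}(t+k-n)r_b(t)
+\frac1N\sum_{t=1}^N\bar v_c(t+k)r_b(t).
\]
The term $(b',n)=(b,k)$ equals $h_{cb}(k)$. In each other term of the first sum, the $N$ products involve distinct pairs of independent signs. They are therefore orthonormal, and their average has root mean square $N^{-1/2}$. The noise products are orthogonal too, because $r$ is independent of $v$. Their average has root mean square $\sigma N^{-1/2}$, where $\sigma^2$ is the variance of $\bar v_c$. With $H=\sum_{b',n}|h_{cb'}(n)|$, Minkowski's inequality yields
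\[
\big(\mathbb E|\hat T_{cb}-T_{cb}(z)|^2\big)^{1/2}\le\frac{m(H+\sigma)}{\sqrt N}+\sum_{n\ge m}|h_{cb}(n)| .
\]
Since $T$ is stable and rational, $H$ and $\sigma$ are finite. The last sum decays exponentially in $m$, so it is $o(N^{-1/2})$. Summing the squares over $c$ and $b$ gives $\mathbb E\,\varepsilon^2=O(\mu^2)$. Taking expectations in (i) proves (ii).

For the converse, take the networks $G$ and $G^\tau$ of Step 4 above, with the same noise $v$ supported on $B$. Both produce $w_C=T_{CB}(r_B+v_B)$. Their target modules are distinct rational functions, so they agree at only finitely many points. No estimator can be consistent for both.
\end{proof}

It remains to choose the experiment. Let an actuator at node $k$ cost $\alpha_k\in[0,\infty]$ and a sensor cost $\beta_k\in[0,\infty]$, where an infinite cost means that the device is unavailable. We use a variant of the duplicated network of \cite{LH21}. The graph $\mathcal D$ has two vertices $k'$ and $k''$ for each node $k$, with weights $\alpha_k$ and $\beta_k$. For each edge $k\to l$ of $E$ it has the arcs
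\[
k'\to l',\qquad k'\to l'',\qquad k''\to l'',
\]
except that $i'\to j''$ is omitted. A \emph{cut} is a set of vertices other than $i',j''$ that meets every path from $i'$ to $j''$.

\begin{theorem}\label{th:cut}
An experiment with $i\in B$ and $j\in C$ satisfies \eqref{eq:S} if and only if
\[
K=\{k':k\in B\setminus\{i\}\}\cup\{k'':k\in C\setminus\{j\}\}
\]
is a cut of $\mathcal D$. A cheapest experiment satisfying \eqref{eq:S} is therefore found by one minimum cut computation. The least value of $|B|+|C|$ under \eqref{eq:S} is two plus the largest number of internally vertex-disjoint paths from $i'$ to $j''$.
\end{theorem}

\begin{proof}
Delete $K$ from $\mathcal D$. No arc goes from the second copy to the first. Hence $k'$ is reachable from $i'$ exactly when $k\in X$, and $j''$ is reachable from $l''$ exactly when $l\in Y$. A path from $i'$ to $j''$ uses exactly one arc $k'\to l''$. Such a path therefore survives if and only if an edge other than $i\to j$ goes from $X$ to $Y$. The cost of the experiment is $\alpha_i+\beta_j$ plus the weight of $K$. The last statement is Menger's theorem.
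\end{proof}

\noindent\textbf{Comment.}
Minimum cuts were used in \cite{JM22} to select sensors for a prediction error method with observational data. Here actuators and sensors are chosen together. By Theorem~\ref{th:est}, the cost is minimal over all methods that are consistent for all networks and noises satisfying Assumption~\ref{as:1}.

\medskip
If all edges of $E$ are present and exceptional module values may be discarded, then \eqref{eq:S} is no longer necessary. The identity (\ref{eq:two}) still gives a sufficient condition in that setting. Let $\nu(U,W)$ be the largest number of vertex-disjoint paths from $U$ to $W$. We use the following result \cite{Woude91,HGB19}: for complex matrices $G$ supported on $E$ and outside a proper algebraic set, $\operatorname{rank}T_{WU}=\nu(U,W)$.

\begin{proposition}\label{pr:generic}
Let $X\ni i$ and $Y\ni j$ now be any node sets such that $i\to j$ is the only edge of $E$ from $X$ to $Y$. Suppose that their complements $X^c,Y^c$ satisfy
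\[
\nu(B,X^c\cup\{i\})=\nu(B,X^c)+1,\qquad \nu(Y^c\cup\{j\},C)=\nu(Y^c,C)+1 .
\]
Then there is a nonzero polynomial $\pi$ in the $|E|$ module values with the following property. If $G$ and $G'$ are admissible, $\pi(G(z))\not\equiv0$ and $T_{CB}=T'_{CB}$, then $G_{ji}=G'_{ji}$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the irreducible variety of complex matrices supported on $E$ with $\det(I-G)\ne0$. Put $f(G)=T_{CB}$, and let $Z$ be the Zariski closure of $f(\Omega)$. Let $\Omega_0\subseteq\Omega$ be a nonempty Zariski open set on which the four path counts equal the corresponding ranks.

For $G\in\Omega_0$, the row $T_{iB}$ is not in the row space of $T_{X^cB}$. So there is a vector $\rho$ such that $\rho$ and $x=T\rho$ satisfy (\ref{eq:x}). Dually, there is a vector $\lambda$ such that $\lambda$ and $y^T=\lambda^TT$ satisfy (\ref{eq:y}). Step 2 above used only these properties and the assumption on the edges from $X$ to $Y$. Thus (\ref{eq:two}) holds for $G,G'\in\Omega_0$, and $G_{ji}$ is constant on the intersection of $\Omega_0$ with each fibre of $f$.

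To allow $G'\notin\Omega_0$, we use the fibre dimension theorem \cite[\S I.8]{Mumford}. For a dominant morphism of irreducible varieties, it states that every component of every fibre has dimension at least the difference of their dimensions, with equality over a nonempty open subset of the target. Put $d=\dim\Omega-\dim Z$. Each irreducible component of $\Omega\setminus\Omega_0$ either does not dominate $Z$, or has general fibres of dimension less than $d$. Hence there is a nonempty open set $Z_0\subseteq Z$ over which no component of a fibre of $f$ lies in $\Omega\setminus\Omega_0$. In these fibres $\Omega_0$ is dense, so $G_{ji}$ is constant on each of them.

Choose $\pi\ne0$ vanishing outside the nonempty open set $f^{-1}(Z_0)$. For $G,G'$ as in the statement, $G(z)$ and $G'(z)$ lie in one such fibre for all but finitely many $z$. Hence $G_{ji}=G'_{ji}$.
\end{proof}

For $B=V$, the choice $X=\{i\}$, $Y^c=N_i^+\setminus\{j\}$ gives the exact generic condition of \cite{HGB19}. For $C=V$, the dual choice gives that of \cite{Shi22} for known excitations. For a mixed example, take the edges $i\to j$, $i\to a$, $a\to j$, $a\to k$ and $k\to a$, with $B=\{i,k\}$ and $C=\{j,k\}$. Condition \eqref{eq:S} fails, but the proposition applies with $X=Y=\{i,j,k\}$. Here $G_{ji}=T_{ji}-T_{jk}T_{ki}/(T_{kk}-1)$ whenever $G_{ka}G_{ak}\neq0$. We do not claim that the condition of the proposition is necessary in general.

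\section{The case study revisited}\label{sec:return}

In the first experiment of Section~\ref{sec:case}, $X=Y=\{1,6\}$ and \eqref{eq:S} holds. Theorem~\ref{th:est} gives a consistent estimate of $G_{61}$ whatever the rank of $M$. If $\|G(z)\|\le\theta<1$, the bound in part (i) does not deteriorate as $M$ approaches a singular matrix. In the second experiment, $X=\{1,2,3,6\}$ and $Y=\{1,4,5,6\}$, and the edge $2\to4$ violates \eqref{eq:S}.

Next consider the 20-node network of \cite{GBS18}, with its graph as $E$ and with target $G_{34}$. There $N_4^+=\{3,5,6\}$, $N_3^-=\{2,4,5,9\}$, $N_3^+=\{4\}$, and $6\to2$ is an edge. The graph $\mathcal D$ contains the five internally disjoint paths
\begin{gather*}
4'\to5'\to3'',\qquad 4'\to5''\to3'',\qquad 4'\to3'\to4''\to3'',\\
4'\to6'\to2'\to3'',\qquad 4'\to6''\to2''\to3''.
\end{gather*}
By Theorem~\ref{th:cut}, identification at all module values needs at least seven devices. The four actuators and three sensors used in \cite{GBS18} are thus optimal for this guarantee, even when all absent edges are known.

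Suppose now that nodes $2$ and $3$ cannot be excited. This rules out both designs of \cite{GBS18}. The experiment $B=\{4,5,6\}$, $C=\{2,3,4,5,9\}$ has $X=\{3,4\}$ and $Y=\{3\}$, so it satisfies \eqref{eq:S}. Equations (\ref{eq:lin}) and (\ref{eq:sol}) become
\[
T_{\{2,4,5,9\},B}\;u_B=\begin{bmatrix}0&1&0&0\end{bmatrix}^T,\qquad G_{34}=T_{3,B}\,u_B .
\]
These four equations in three unknowns are solvable for every admissible network.

The saving over the two neighbourhood designs can be arbitrarily large. In parallel with $i\to j$, let $i$ feed $n$ nodes that all feed a node $h$, and let $h$ feed $n$ further nodes that all feed $j$. Either design of \cite{GBS18} uses $2n+3$ devices. The experiment $B=\{i,h\}$, $C=\{h,j\}$ uses $h$ as a disconnecting set, in the spirit of \cite{Shi23}. It satisfies \eqref{eq:S} with four devices, and Theorem~\ref{th:cut} shows that this is the minimum.

\section{Conclusions}

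When the prior knowledge is a list of absent edges, the separation condition describes exactly the experiments whose input-output responses determine a module in every admissible network. The two designs of \cite{GBS18} are special cases. Under this condition, one regularized least squares problem per frequency gives a consistent estimate, and a minimum cut gives the cheapest placement of actuators and sensors.

Our necessity results do not cover settings with further information, such as known nonzero modules, known module orders, or independent noise that is guaranteed to act at unexcited nodes. For generic identifiability with a known topology, we have proved only a sufficient condition.

\end{document}
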